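# THE RECOVERY OF ARBITRARY CAUSAL NETWORKS FROM PAIRWISE STATISTICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The structure of a causal poly-tree can be read from the distributions of its variables taken two at a time. This paper determines what those distributions reveal when the generating network is an arbitrary directed acyclic graph. When the variables have sufficiently many states, a feature of the graph can be recovered if and only if it is fixed by the separations that involve at most one conditioning variable. All of this information is carried by one number per pair. The networks that can be recovered as fully from pairs as from the whole joint distribution are characterized by two conditions on their parent sets. The number of states required is asymptotically best possible.

## 1. INTRODUCTION

Rebane and Pearl [1] showed that second-order statistics suffice to recover a poly-tree, however many parents its variables have. Their result raises a natural question. If the generating network may contain loops, how much of its causal structure can be learned from pairs?

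For the full joint distribution the corresponding question is settled: the network is determined up to Markov equivalence. For pairs the difficulty lies in proving that nothing has been overlooked. The pairwise tables are complicated polynomials in shared parameters, and any identity among them could serve as a causal test.

This paper finds all such identities, for every network whose variables have enough states. They are generated by marginal independence and the Chapman–Kolmogorov equation. From this we obtain the exact limit of recovery from pairs, and a polynomial-time algorithm that attains it. We also obtain a converse to the result of [1]: mutual independence of parents is *necessary* for full recovery, apart from one kind of triangle.

## 2. THE REBANE & PEARL ALGORITHM

### 2.1 The Problem Statement

Rebane and Pearl considered a distribution

$$P(x)=\prod_v P(x_v\mid x_{pa(v)}) \tag{1}$$

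in which the parent sets $pa(v)$ come from an unknown directed acyclic graph (DAG). They assumed that this graph is singly connected and that $P$ is non-degenerate.

### 2.2 Summary of the Algorithm

1. Weight each pair of variables by its mutual information.
2. Obtain the skeleton as the maximum weight spanning tree of Chow and Liu [2].
3. Orient $a-c-b$ as $a\to c\leftarrow b$ when $a$ and $b$ are independent, and propagate the orientations that follow.

### 2.3 The Virtues of the Algorithm and Later Work

The algorithm needs only pairs, yet it learns all that the joint distribution could reveal about the graph. This follows from the theorem of Verma and Pearl [3]: two DAGs are *Markov equivalent*, that is, represent the same distributions, exactly when they have the same skeleton and the same *v-structures* (triplets $a\to c\leftarrow b$ with $a,b$ nonadjacent).

Geiger, Paz and Pearl [4] extended recovery to *simple* DAGs, in which no two parents of a node have a common ancestor. De Campos and Huete [5] did so with independence tests having at most one conditioning variable. Wienöbst and Liśkiewicz [6] and Kocaoglu [7] described the DAGs that agree on all independence statements up to a given order. These works take such statements as their data. They do not determine what else the numerical tables may contain.

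Budroni, Miklin and Chaves [8] gave conditions under which limited marginals cannot distinguish causal structures. Their approach triangulates the graph of jointly observed variables, which in our problem is already complete. Closest in spirit to our main theorem is that of Evans [9], who found all equality constraints on a single margin of a network with unrestricted hidden variables. Here all the pairwise margins must be treated together, and a variable summed out of one is observed in others.

## 3. THE RECOVERY OF ARBITRARY NETWORKS

### 3.1 The Problem Statement

Let $G$ be a DAG on $N$ variables, each with states $1,\dots,q$, where $q\ge2$. Its parameter $\theta$ lists the strictly positive conditional probabilities in (1) and ranges over an open set $\Theta_G$. "Almost every" refers to Lebesgue measure. The data are the $q\times q$ tables

$$T_{ab}(\alpha,\beta)=P(x_a=\alpha,\;x_b=\beta).$$

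In particular, $T_{aa}$ is the diagonal matrix of the probabilities of $x_a$.

A *feature* is any function $f$ of the DAG, such as the presence of a given arrow. It is *recoverable* if some rule, given only the tables, returns $f(G)$ for every $G$ and almost every $\theta\in\Theta_G$.

We write $An(W)$ for $W$ together with its ancestors, and count each node as its own ancestor. A *family* is a node with its parents. A *trek* is a path without converging arrows. "Separation" means d-separation. The *moral graph* of an ancestral set joins any two nodes that lie in the family of one of its members.

By [10], a set $C$ separates $a$ from $b$ exactly when it meets every path between them in the moral graph of $An(\{a,b\}\cup C)$. Consequently, if $C$ separates them, so does $C\cap An(\{a,b\})$.

A separation is *first-order* if $|C|\le1$. Two DAGs are *first-order equivalent* if they have the same first-order separations. Two nodes are *tied* if they admit no such separation (they are "1-covered" in [7]).

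First-order separations constrain the tables. With $J$ the all-ones matrix,

$$T_{ab}=T_{aa}\,J\,T_{bb}\qquad\text{if }\emptyset\text{ separates }a\text{ from }b, \tag{2}$$

$$T_{ab}=T_{ac}\,T_{cc}^{-1}\,T_{cb}\qquad\text{if }c\text{ separates }a\text{ from }b. \tag{3}$$

Equation (3) is the Chapman–Kolmogorov equation.

Finally, let $q^*(\Delta)=p+2$, where $p$ is the least prime with $p\ge\Delta+2$. Then $q^*(\Delta)\le2\Delta+4$ and $q^*(\Delta)=(1+o(1))\Delta$.

### 3.2 Summary of the Recovery Algorithm

1. Compute the weights $W(a,b)=\det T_{ab}$. (Such weights are familiar from the recovery of evolutionary trees [11].)

2. Declare $a,b$ separated by $\emptyset$ if $W(a,b)=0$. Declare them separated by $c$ if $W(a,b)W(c,c)=W(a,c)W(c,b)$.

3. Apply the polynomial-time algorithm of [6] to this list. It returns the union of all DAGs having these first-order separations, and yields one such DAG.

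4. Test that DAG for the following conditions.

   **(I)** If two parents of a node have a common ancestor, then one of them is the only parent of the other.

   **(II)** No parent set with two or more members is contained in the parent set of another node.

5. If both hold, report that DAG as correct up to Markov equivalence. Otherwise report the first-order equivalence class.

### 3.3 Theoretical Basis for the Recovery Algorithm

There are four theorems. The first, which is elementary, justifies step 2. The second is the main result and says that (2) and (3) are the only equations. The third deduces that no method can learn more, and the fourth justifies step 5.

**Theorem 1.** For every $q\ge2$, every $G$ and almost every $\theta$, step 2 lists exactly the first-order separations of $G$.

**Proof:** Every true separation is listed, by (2) and (3). Each test is polynomial in $\theta$, so for a false separation it suffices to find one $\theta$ that violates the test.

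Let node $i$ copy its parent $k$ with a small probability $\beta_{ki}>0$, and otherwise take a uniformly random state. By induction, $T_{ij}=(\rho_{ij}I+(1-\rho_{ij})J/q)/q$, where

$$\rho_{ii}=1,\qquad \rho_{ij}=\sum_{k\in pa(i)}\beta_{ki}\rho_{kj}\quad(j\text{ earlier than }i).$$

Thus $W(i,j)=q^{-q}\rho_{ij}^{\,q-1}$ with $\rho_{ij}\ge0$. The two tests become $\rho_{ab}=0$ and $\rho_{ab}=\rho_{ac}\rho_{cb}$.

The same recursion gives the correlations of a Gaussian network on $G$ with unit variances. Some such network has no conditional independences beyond the separations of $G$ [12]. Hence the test for a false separation is a nonzero polynomial in $\beta$, and is violated at some small positive $\beta$. ∎

For a node $v$ we shall write $S=pa(v)$ and $U=An(S)$, and let $M_v$ be the moral graph of $U$.

**Lemma 1.**

(a) A node of $U\setminus S$ is tied to $v$ if and only if it lies on a path of $M_v$ joining two distinct members of $S$.

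(b) Suppose $a$ is tied to $v$ and neither is an ancestor of the other. Put $R=pa(a)$. Then the moral graph of $An(R\cup S)$ has two disjoint paths from $R$ to $S$, each meeting $R$ only at its start and $S$ only at its end. A path may consist of one node.

**Proof:** Nonadjacent nodes $a,v$ remain nonadjacent in the moral graph of $An(\{a,v\})$. By Menger's theorem they are tied exactly when that graph has two internally disjoint paths between them. For (a), stop each path at its first node in $S$. Conversely, a path through $a$ between two parents extends at both ends to $v$. For (b), stop in the same way and discard everything before the last remaining node of $R$. ∎

**Lemma 2.** Fix a causal ordering, and let $A$ be the set of nodes that precede $v$ and are tied to it. Suppose $|A|\le\Delta$ and $q\ge q^*(\Delta)$. Then, for almost every $\theta$, the following functions of $x_S$ are linearly independent:

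$$P(x_S)\qquad\text{and}\qquad z_{a\alpha}(x_S)=P(x_S,\;x_a=\alpha)\quad(a\in A,\ \alpha<q).$$

**Proof:** If $|S|\le1$, then $A=S$ and the claim is clear. Assume $|S|\ge2$, so that the prime $p$ is odd. Independence is the nonvanishing of a minor. It therefore suffices to achieve it at one parameter value, and we may use complex "probabilities" that sum to one.

We first treat $B=A\cap U$, ignoring normalization. A *system* gives each $a\in U$ some number $n_a\ge2$ of states, and gives each $b\in U$ a complex array $\psi_b$ indexed by the states of its family. With brackets denoting indicators, define

$$z_{a\alpha}(x_S)=\sum_{x_{U\setminus S}}[x_a=\alpha]\prod_{b\in U}\psi_b . \tag{4}$$

The sum $\sum_\alpha z_{a\alpha}$ does not depend on $a$. So the vectors (4) with $a\in B$ span at most $1+\sum_{a\in B}(n_a-1)$ dimensions. Call the system *full* if equality holds.

*Step 1: a full system with $p$ states.* This construction adapts the quadratic phases used for mutually unbiased bases [13]. The matrix $L$ below is a finite-field analogue of a stress matrix [14].

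Identify the states with the field $\mathbb F_p$ and choose distinct $\zeta_a\in\mathbb F_p$ for $a\in B$. By Lemma 1(a), there are paths $\Gamma_1,\dots,\Gamma_m$ in $M_v$, each with distinct ends in $S$, whose interiors have union $B\setminus S$. For $\Gamma_j=(a_0,\dots,a_k)$, let $L_j$ be the symmetric matrix of the form

$$\sum_{i=1}^k\frac{(x_{a_i}-x_{a_{i-1}})^2}{\zeta_{a_i}-\zeta_{a_{i-1}}}.$$

At an interior node, $(L_jx)_{a_i}=\sigma_i-\sigma_{i+1}$, where $\sigma_i=(x_{a_i}-x_{a_{i-1}})/(\zeta_{a_i}-\zeta_{a_{i-1}})$ is the slope of $x$ against $\zeta$.

Put $L=E+\sum_jt_jL_j$, where $E$ is diagonal with ones on $U\setminus B$ and zeros elsewhere. Let $F=U\setminus S$. We claim that the block $L_{FF}$ is invertible for some $t\in\mathbb F_p^m$.

Let $F_j$ consist of the interior nodes of $\Gamma_j$ that lie on no earlier path. Suppose $x$ is supported on $F_j$ and $L_jx$ vanishes on $F_j$. Then $x$ has constant slope across each maximal run of $F_j$-nodes along $\Gamma_j$. It vanishes at the two nodes bordering the run, and these have different values of $\zeta$. Hence $x=0$, so $(L_j)_{F_jF_j}$ is invertible.

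The rows and columns of $L$ indexed by $F_j$ involve only $t_j,\dots,t_m$. A term of $\det L_{FF}$ with monomial $\prod_jt_j^{|F_j|}$ must therefore match the rows $F_m$ with the columns $F_m$, then the rows $F_{m-1}$ with the columns $F_{m-1}$, and so on. The coefficient of this monomial is $\prod_j\det(L_j)_{F_jF_j}\ne0$. The determinant has degree at most $|B|<p$, so it is nonzero at some $t$. Fix this $t$.

Each $x_S$ now has a unique extension $\hat x$ with $(L\hat x)_F=0$. Write $\hat x_a=h_a(x_S)$, a linear form. The vectors equal to $1$ and to $\zeta$ on $B$, and to zero elsewhere, are such extensions. Thus $h_a(1)=1$ and $h_a(\zeta_S)=\zeta_a$ for $a\in B$. It follows that the forms $\ell h_a$, with $a\in B$ and $\ell\ne0$, are nonzero and pairwise distinct.

Let $e(y)=\exp(2\pi iy/p)$. Every edge of $M_v$ lies in a family, so we can choose arrays with $\prod_b\psi_b=e(x^TLx)$. Substituting $x=\hat x+w$, with $w$ supported on $F$, gives

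$$\sum_\alpha e(\ell\alpha)\,z_{a\alpha}(x_S)=e(\hat x^TL\hat x)\;e(\ell h_a(x_S))\sum_w e(w^TLw+\ell w_a).$$

The last factor is a nondegenerate Gauss sum, hence a nonzero constant. After division by $e(\hat x^TL\hat x)$, the span of the $z_{a\alpha}$ thus contains $1+|B|(p-1)$ distinct characters of $\mathbb F_p^S$. The system is full.

*Step 2: adding states.* Suppose there is a full system with $n\ge p$ states at every node. We construct a full system with $n+2$ states in which

$$\sum_{x_b}\psi_b=0\qquad\text{for every }b\in U. \tag{5}$$

Adding only the first of the two new states at each node will give a full system with $n+1$ states, without (5).

For each $a\in B\setminus S$, Lemma 1(a) gives two disjoint paths in $M_v-a$ from neighbors $c,d$ of $a$ to $S$. We may take $c$ to be a child of $a$. To arrange this, follow a directed path from a child of $a$ toward $S$ until it first meets one of the two paths or $S$, and reroute one path accordingly.

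Fix a state $0$ of $a$, and define

$$y_{ij}(x_S)=\sum_{x_{U\setminus S}}[x_a=0,\;x_c=i,\;x_d=j]\prod_b\psi_b .$$

These $n^2$ vectors are independent when $\prod_b\psi_b$ is the indicator that $x$ is constant along each of the two paths. A generic $n$-state system is therefore full and has independent $y_{ij}$ for every $a\in B\setminus S$.

Start from such a system, and enlarge the nodes one at a time in causal order, preserving both properties. The indices $i,j$ continue to range over the original $n$ states. A new state of $a$ is specified by a slice of $\psi_a$, called its *own slice*, and a slice of the array of each child. Let $\gamma$ be minus the sum of the existing own slices. The two new own slices will always sum to $\gamma$. Then (5) holds at $a$, and stays true because the parents of $a$ have already been enlarged.

*Case $a\notin B$.* Use own slices $\gamma$ and $0$, and zero slices for the children. Since $a$ has a child in $U$, none of the vectors changes.

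*Case $a\in S$.* Copy the slices of state $0$ twice. If $g$ is its own slice, change the two new own slices to $g/\varepsilon$ and $\gamma-g/\varepsilon$. Fullness implies $z_{a0}\ne0$, so both new vectors are nonzero for small $\varepsilon$. They are supported on disjoint sets of new coordinates, and all old vectors are unchanged on the old coordinates. Both properties persist.

*Case $a\in B\setminus S$.* Let $Y$ be the current span of the vectors (4) for nodes in $B$. Since $|B|\le n-2$,

$$\dim Y\le1+(n-2)(n+1)<n^2-n.$$

So for some $j$ there are two vectors $y_{i_1j},y_{i_2j}$ that are independent modulo $Y$. Otherwise all the $y_{ij}$ would span at most $\dim Y+n<n^2$ dimensions.

For the $k$-th new state, copy the slices of state $0$. Multiply the slice of $\psi_c$ by $\varepsilon^2[x_c=i_k]$. Multiply the slice of one fixed array containing both $x_a$ and $x_d$ by $[x_d=j]$. The two new states have the same own slice $g$, because $c$ is a child and $j$ is common to both. Change these own slices to $g/\varepsilon$ and $\gamma-g/\varepsilon$.

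The new vectors are then

$$\varepsilon\,y_{i_1j}\qquad\text{and}\qquad-\varepsilon\,y_{i_2j}+O(\varepsilon^2),$$

while every old vector $z$ or $y$ changes by $O(\varepsilon)$. For small $\varepsilon\neq0$ the rank grows by two, and both properties persist.

*Step 3: normalization.* Go from $p$ to $q-2$ states one at a time, and then add two. This gives a full $q$-state system satisfying (5). Put $P(x_b\mid x_{pa(b)})=1/q+\tau\psi_b$ for $b\in U$. These tables sum to one. Their vectors $z_{a\alpha}$, divided by $\tau^{|U|}$, converge to (4) as $\tau\to\infty$. This proves the lemma with $B$ in place of $A$.

*Step 4: non-ancestors.* Add the nodes $a\in A\setminus U$ in causal order. Put $R=pa(a)$, and let $K(x_R,x'_S)$ be the probability that $R$ is in state $x_R$ and $S$ is in state $x'_S$. Then

$$z_{a\alpha}=\sum_{x_R}P(x_a=\alpha\mid x_R)\,K(x_R,\cdot).$$

Neither $K$ nor any vector already treated depends on the table of $a$. So the $q-1$ new vectors can be chosen freely in the row space of $K$. Since $(q-1)^2\ge1+\Delta(q-1)$, it remains only to show that generically $\operatorname{rank}K\ge(q-1)^2$.

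Take the paths of Lemma 1(b). Choose 0–1 arrays $\psi_b$, for $b\in An(R\cup S)$, whose product indicates that $x$ is constant along each path. If a parent of $b$ is in state $q$, let $x_b=q$. Otherwise give each state $x_b<q$ probability $\psi_b/q$, and give state $q$ the remainder.

When $R\cup S$ avoids state $q$, so do all its ancestors. Let the path ends range over $1,\dots,q-1$ and fix the other members of $R\cup S$ at state $1$. The resulting submatrix of $K$ is a nonzero multiple of the identity of order $(q-1)^2$. ∎

We call the following probabilities the *free coordinates*: $P(x_a=\alpha)$ for all nodes, and $P(x_a=\alpha,x_b=\beta)$ for tied pairs, where $\alpha,\beta<q$. Their number is

$$D=N(q-1)+(\text{number of tied pairs})\,(q-1)^2. \tag{6}$$

**Theorem 2.** Suppose no node of $G$ is tied to more than $\Delta$ others, and $q\ge q^*(\Delta)$. Then the map from $\theta$ to the free coordinates has Jacobian of rank $D$ almost everywhere. Among positive tables with consistent margins:

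(a) for almost every $\theta$, all solutions of (2) and (3) sufficiently near the tables of $\theta$ are generated by $G$;

(b) every polynomial identity obeyed by the tables of $G$ is obeyed by all solutions of (2) and (3).

**Proof:** Group the free coordinates by their last node $v$ in a causal ordering. Those of $v$ do not depend on later tables, so the Jacobian is block triangular. For each $\xi<q$, the coordinates $P(x_v=\xi)$ and $P(x_a=\alpha,x_v=\xi)$ are the inner products of the parameter vector $P(x_v=\xi\mid\cdot)$ with the vectors of Lemma 2. Every diagonal block therefore has full row rank almost everywhere.

Next, any solution of (2) and (3) is a fixed rational function $\Psi$ of its free coordinates. If no trek joins $a$ and $b$, use (2). If a trek joins them but they are not tied, choose a separating node $c$. It lies on a shortest trek and splits it into two shorter ones, so (3) and induction on trek length determine $T_{ab}$.

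Now (a) follows from the implicit function theorem. For (b), the polynomial composed with $\Psi$ vanishes on an open set, and hence identically. ∎

To pass from equations to recovery we need two ways of adding an arrow $u\to v$ that is not yet present.

*Move 1.* The node $u\ne v$ is an ancestor of $v$ and is tied to it.

*Move 2.* The node $u\ne v$ has at least two parents, and $pa(u)\subseteq pa(v)$.

Neither move creates a directed cycle. Call a DAG *saturated* if neither applies. The next lemma is an explicit first-order form of the graphical results in [6, 7].

**Lemma 3.** Both moves preserve first-order separations. Saturated DAGs that are first-order equivalent are Markov equivalent.

**Proof:** Fix $a,b,C$ with $|C|\le1$, and let $Z=An(\{a,b\}\cup C)$ before the move. If $v\notin Z$, the relevant moral graph does not change. If $v\in Z$ and $u\notin Z$, the move is of the second kind. The moral graph then gains only $u$, whose neighbors lie in the old family of $v$, a clique. This creates no new connection.

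If $u,v\in Z$, the new edges join $u$ to that clique. Two old paths, sharing only $u$, lead from $u$ to distinct parents of $v$. Unless $u\in C$, one of them avoids $C$. Again no new connection arises.

Now let $G$ and $H$ be saturated and first-order equivalent. A *witness for $b$* is a directed path in $G$ that starts at a node $w\ne b$ not tied to $b$, and whose later nodes lie outside $An(b)$.

Every node $a\ne b$ nonadjacent to $b$ in $G$ is the end of a witness for $b$. If $a$ is not tied to $b$, take $w=a$. Otherwise, by saturation, neither is an ancestor of the other. Let $z$ be the earliest node of $An(a)\setminus An(b)$. If $z$ is not tied to $b$, take $w=z$. If it is tied, it has at least two parents, since $pa(z)$ separates it from $b$. These are proper ancestors of $b$. By saturation one of them is not a parent of $b$, and hence is not tied to $b$. Take it as $w$ and continue through $z$ to $a$.

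If a witness with at least one arrow ends at $c$, then $H$ does not contain $c\to b$. To see this, let $C\subseteq An(\{w,b\})$ be a first-order separator of $w$ and $b$ in $G$. The witness avoids $C$, so $C$ fails to separate $w$ from $c$ in $G$, and therefore in $H$. An arrow $c\to b$ would then connect $w$ to $b$ given $C$ in $H$, a contradiction.

Suppose $H$ contains $a\to b$ while $a,b$ are nonadjacent in $G$. They are tied, so the witness ending at $a$ has an arrow, which is impossible. By symmetry the skeletons agree.

Next let $a\to c\leftarrow b$ be a v-structure of $G$. A witness for $b$ ending at $a$ extends to $c$, so $H$ does not contain $c\to b$. Likewise it does not contain $c\to a$. By symmetry the v-structures agree. ∎

**Theorem 3.** Let $q\ge q^*(N-1)$. A feature is recoverable from pairwise tables if and only if it takes the same value on first-order equivalent DAGs. The same holds among the DAGs compatible with a causal ordering known in advance.

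**Proof:** Sufficiency follows from Theorem 1. For necessity we use the following fact. Suppose two smooth maps into the same Euclidean space have surjective derivatives at points with the same image. Then the points can be moved slightly so that they avoid prescribed null sets and still have the same image. Indeed, each map is locally a projection in suitable coordinates, and Fubini's theorem applies.

Let $G$ and $H$ be first-order equivalent with a common causal ordering. We construct parameters for them, node by node, that give equal free coordinates and surjective Jacobians. Suppose this is done for the nodes before $v$. By the fact above, we may also arrange that the vectors of Lemma 2 for $v$ are independent in both graphs. Now make $x_v$ uniform and independent of its parents in both. The new free coordinates agree, and the new diagonal blocks are surjective.

After the last node, apply the fact once more to avoid the null sets on which a recovery rule for $f$ errs. The two networks have the same free coordinates, and hence the same tables. So $f(G)=f(H)$. This proves the assertion for a known ordering.

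In general, apply moves to $G$ and $H$ until they become saturated DAGs $G^+$ and $H^+$. Each original graph shares an ordering with its saturation, so $f(G)=f(G^+)$ and $f(H)=f(H^+)$. By Lemma 3, $G^+$ and $H^+$ represent the same positive distributions. The change of parameters between them is a diffeomorphism and preserves null sets. Hence $f(G^+)=f(H^+)$. ∎

**Theorem 4.** Let $q\ge q^*(N-1)$. The property of being Markov equivalent to a given DAG $G$ is recoverable from pairwise tables if and only if $G$ satisfies (I) and (II). The conditions are sufficient for every $q\ge2$.

**Proof:** By Theorems 1 and 3, we must show that (I) and (II) hold exactly when every DAG first-order equivalent to $G$ is Markov equivalent to it. Both directions use the property

$$\text{for every }v,\text{ every path in }M_v\text{ between two distinct parents of }v\text{ is a single edge.} \tag{7}$$

In a saturated DAG all nodes of such a path are parents of $v$, by Lemma 1(a).

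*Necessity.* A move changes the skeleton. So $G$ is saturated and does not arise from another DAG by a move. If (7) fails, then $M_v$ has a path $s-u-s'$ of parents of $v$. Delete the arrow $u\to v$.

If $u$ has a child in $U$, then $M_v$ is unchanged and Move 1 restores the arrow. Otherwise $s$ and $s'$ are parents of $u$. Any other parent $r$ of $u$ lies on the path $s-r-s'$, and so is a parent of $v$. Then Move 2 restores the arrow. Both cases are contradictions, so (7) holds.

Two parents of $v$ with a common ancestor are joined by a trek within $U$. By (7) it is a single arrow $s\to s'$. Another parent $r$ of $s'$ would give the path $s-r-s'$, so (I) holds.

If (II) fails with $pa(u)\subseteq pa(v)$, saturation makes $u$ a parent of $v$. Then $u$ and two of its parents violate (7).

*Sufficiency.* By (I), the parents of $v$ split into groups with disjoint ancestor sets. Each group is a single node or a pair $s\to s'$ with $pa(s')=\{s\}$. No edge of $M_v$ joins the ancestor sets of different groups. In a pair, the only neighbor of $s'$ in $M_v$ is $s$. Thus $G$ satisfies (7). Together with (II), this shows that $G$ is saturated.

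Let $H$ be first-order equivalent to $G$. Its saturation $H^+$ is Markov equivalent to $G$ by Lemma 3. We claim that $H^+$ also satisfies (7).

If not, some node $v$ of $H^+$ has three parents forming a path in $M_v$. We may take this path to lie in the skeleton. For if one of its edges is not an arrow, the ends of that edge have a common child in $U$. That child is also a parent of $v$, and these three nodes will serve. So $H^+$ has two triangles with a common edge and a common sink.

Consider the same triangles in $G$. By (I), each has a *base* $s\to s'$ with $pa(s')=\{s\}$, and two *sides* pointing to its sink. An arrow cannot be both a base and a side. By (7) the triangles cannot share a side, so they share their base and have different sinks. By (II) each sink has a third parent, and by (7) this parent is adjacent to neither $s$ nor $s'$. All four sides thus belong to v-structures and keep their directions in $H^+$. The sinks differ in $H^+$ too, which proves the claim.

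Finally, suppose $H$ lacks an arrow $u\to v$ of $H^+$. The two nodes are still tied in $H$, so the moral graph of their ancestors has two internally disjoint paths between them. Stop each path at its first parent of $v$ in $H$. Their union is a path through $u$ that violates (7) in $H^+$. Hence $H=H^+$. ∎

**Corollary 1.** A poly-tree is recoverable up to Markov equivalence without any prior knowledge that the network is singly connected. So is every two-layer network of causes and symptoms that satisfies (II), whatever its number of loops.

In contrast, consider a second-order Markov chain, in which each variable has the preceding two as parents. By Lemma 1(a) all its pairs are tied. For $q\ge q^*(N-1)$ its pairwise tables obey no equation beyond consistency. Even when the time order is known, no rule distinguishes it from the complete DAG with probability one.

**Corollary 2.** Let a DAG have $n$ observed variables with $q$ states and $h$ hidden variables with $q^2$ states, where $q\ge q^*(n+2h-1)$. Every polynomial identity among its observed pairwise tables follows, in the sense of Theorem 2(b), from the instances of (2) and (3) that involve only observed variables.

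**Proof:** Replace each hidden node by two $q$-state twins, and each arrow by all arrows between the corresponding copies. Grouping the twins turns a distribution of the new DAG into one of the old.

Take an observed pair that is separated neither by $\emptyset$ nor by one observed node. Unblocked paths lift to the new DAG, and a trek can be lifted so as to avoid any given twin. So the pair is tied in the new DAG. By Theorem 2, the free coordinates of these pairs and of the observed nodes fill an open set. The remaining observed tables are rational functions of them, by the same induction on trek length. ∎

### 3.4 The Cases of Few States and of Triples

*The bound on the number of states is asymptotically sharp.* Let $G$ consist of two directed paths from a common root to a common sink $v$, with $N$ nodes in all. Every other node is tied to $v$. Lemma 2 would require $1+(N-1)(q-1)$ independent vectors in dimension $q^2$, which is impossible when $q\le N-3$. In that range $G$ has fewer than $D$ parameters.

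Let $H$ be obtained by adding all missing arrows into $v$. By Move 1 it is first-order equivalent to $G$. In $H$ the tied predecessors of each node are just its parents, so its Jacobian has rank $D$ for every $q$. Almost no tables of $H$ are therefore tables of $G$, and the two graphs can be told apart with probability one. The threshold $(1+o(1))N$ cannot be lowered below $N-2$.

*Triples obey no comparable bound.* For every $k\ge1$ there are two DAGs that agree on all separations with $|C|\le k$, yet are distinguished by three-variable tables for every $q$.

Let $G$ contain the chain $u\to a\to b\to c\to d\to v$, the arrow $u\to c$, and roots $r_1,\dots,r_k$ that each point to $a$ and $v$. Let $H$ also contain $u\to v$. In $M_v$, the $k+1$ paths $u-r_i$ and $u-c-d$ share only $u$. The argument of Lemma 3 therefore shows that the separations with $|C|\le k$ agree. Now consider the equation

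$$\sum_aP(a)P(v\mid a,b)=\sum_d\Big[\sum_aP(a)P(d\mid a,b)\Big]\Big[\sum_cP(c)P(v\mid c,d)\Big], \tag{8}$$

a variant of the Verma constraint [3] that involves only triples.

In both graphs, the left side is the distribution of $v$ when $b$ is set by intervention. The brackets are the distributions of $d$ when $b$ is set and of $v$ when $d$ is set. All three are polynomial in $\theta$. In $G$, setting $b$ makes $d$ independent of $(r_1,\dots,r_k)$, so (8) holds. In $H$, take $u$ uniform, $d=c=u$, and $v=d-u$ modulo $q$. The left polynomial gives a point mass and the right one the uniform distribution. Hence (8) fails for almost every $\theta\in\Theta_H$.

## 4. CONCLUSIONS

When the variables have enough states, the pairwise distributions of a causal network reveal its first-order separations and nothing more. These separations can be read from one determinant per pair. The recovery that Rebane and Pearl achieved for poly-trees extends to exactly those networks that satisfy (I) and (II). For all others, full recovery requires higher-order statistics or outside knowledge.

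The limits proved here concern exact tables, generic parameters and sufficiently many states. The algorithm remains sound with few states, but Section 3.4 shows that long loops then create further equations. A complete description of those equations, and of the equations obeyed by triples, is left open.
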